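# Alignment Kernels That Approximate Tree Edit Distance Independently of Tree Size

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The logarithm of an alignment kernel approximates edit distance when the parameter $\lambda$ is large, but the required $\lambda$ increases with the size of the data. This paper removes that dependence for the Tai distance $d$ of ordered trees. For every metric cost function on a finite alphabet and every $\delta>0$, there is a constant $C$ with the following property. For each $\lambda\ge C$, we construct a positive definite kernel $K^\lambda$ such that $-\lambda^{-1}\ln K^\lambda$ is within a factor $1\pm C/\lambda$ of $d$ on all trees at once. The kernel is computed exactly with $O(n^{3+\delta})$ arithmetic operations on trees with $n$ vertices. For unit costs, $C$ is also independent of the alphabet, and the order $1/\lambda$ of the error is optimal. In contrast, even a constant-factor approximation of this kind requires $\lambda=\Omega(\log n)$ for unit-cost graph edit distance, and $\lambda=\Omega(\log\log n)$ for the unit-cost less-constrained distance over an unbounded alphabet.

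**key words:** edit distance, positive definite kernel, tree, common subforest

## 1. Introduction

Kernel methods can use a distance only after it has been expressed through inner products. The classical way to do so is due to Schoenberg ([1]): the kernels $e^{-\lambda d}$ are positive definite for all $\lambda>0$ exactly when $d$ is negative definite. This route is closed to edit distance. Levenshtein distance is not negative definite ([2]), and it is not within a constant factor of any negative definite kernel ([3]). Embedding it into $\ell_1$ loses a factor $\exp(\Theta(\sqrt{\log n\log\log n}))$ on strings of length $n$ ([4]).

Shin ([5]) proposed another route. His alignment kernel $K$ sums $e^{-\lambda\cdot\mathrm{cost}}$ over all alignments. It is positive definite for many edit distances, and $-\lambda^{-1}\ln K$ is a soft minimum that tends to $d$ as $\lambda\to\infty$. For strings and ordered trees of size at most $n$ with unit costs, there are $n^{O(j)}$ alignments of cost $j$, so the relative error is $O(\lambda^{-1}\log n)$.

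The dependence on $n$ is real. For strings over a single letter, the alignment kernel is

$$K(a^m,a^n)=\sum_j\binom mj\binom nj e^{-\lambda(m+n-2j)}.$$

After normalization, this is the cosine between two binomial distributions. For fixed $\lambda$ and $k$, the normalized value on $a^n$ and $a^{n+k}$ tends to $1$ as $n\to\infty$, although their distance is $k$. If we instead take $\lambda$ of order $\log n$, objects that differ by a single operation become almost orthogonal.

We therefore ask whether one positive definite kernel, with one value of $\lambda$, can represent edit distance on data of all sizes.

For strings with unit costs, an affirmative answer is implicit in McCauley's locality-sensitive hash ([6]). Up to a truncation error, its collision probability lies between $p^{d}$ and $(3p)^{d}$ for a parameter $p\le1/3$. The hash relies on matching equal letters greedily from left to right. This fails for trees, where one deletion removes two parentheses that may be far apart. A recent reduction from trees to strings loses a factor $\tilde O(\sqrt n)$ ([7]), and the much better approximation algorithms of [8] do not provide a kernel. To our knowledge, the question was open for trees, even if one allows a constant-factor error and unlimited computing time.

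The first contribution of this paper answers the question for Tai distance. We count each *common subforest* once, however many alignments produce it. For unit costs over any alphabet and any $\lambda\ge9$, the resulting positive definite kernel satisfies

$$\Bigl(1-\frac5\lambda\Bigr)d(x,y)\le-\frac1\lambda\ln K^\lambda_\infty(x,y)\le\Bigl(1+\frac1\lambda\Bigr)d(x,y)\tag{1}$$

for all ordered forests $x$ and $y$ (Theorem 1). Counting distinct common subsequences is a known way to build string kernels ([9]). What is new here is the uniform relation between such a count and edit distance. It holds, with other constants, for every metric cost function on a finite alphabet.

The second contribution is an efficient version. We show that it suffices to remove duplicates that lie within logarithmic displacement of each other. The error then remains independent of size (Theorem 2), and the kernel can be evaluated exactly in almost cubic time (Theorem 3). It also has random features whose dimension is independent of size (Theorem 4).

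The third contribution describes the limits of the method. The error term has the optimal order (Theorem 5), and no comparable kernel exists for the less-constrained distance or for graph edit distance (Theorem 6).

## 2. Notations

A *forest* is a finite sequence of rooted ordered labeled trees, considered up to isomorphism. We write $|x|$ for the number of vertices of $x$, $FG$ for concatenation, and $a(F)$ for the tree with root label $a$ and child forest $F$. A string is a forest of leaves.

We regard $x$ as a string of parentheses at *positions* $1,\dots,2|x|$. A vertex $v$ opens at $o(v)$ and closes at $\bar o(v)$. For $0\le g\le2|x|$, *gap* $g$ is the place that follows the first $g$ positions.

A *Tai mapping* is a one-to-one partial map between the vertices of two forests that induces an increasing map on parentheses. Let $\gamma$ be a cost function on $\Sigma\cup\{\bullet\}$, where $\bullet$ is the null label. A mapping pays $\gamma(a,b)$ for each matched pair with labels $a,b$, and $\gamma(a,\bullet)$ for each unmatched vertex with label $a$. The *Tai distance* $d(x,y)$ is the least cost of a mapping ([10]). *Unit costs* means that $\gamma(a,b)=1$ whenever $a\ne b$.

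## 3. Common Subforests

This section proves two facts. The common subforests of two forests are covered by few large ones, and the weighted number of subforests of a forest is stable under editing.

### 3.1 Label Systems and Embeddings

We first express a substitution as a partial deletion followed by a partial insertion.

**Definition 1:** A *label system* is a partially ordered set $\Lambda$ with least element $\bullet$, together with a real-valued *rank* $r$, such that $r(\bullet)=0$ and $r(a)\ge r(e)+1$ whenever $e<a$. We require a constant $N\ge2$ such that $|\{e:e\le a\}|\le N$ for every $a$. The associated cost is

$$\gamma_\Lambda(a,b)=\tfrac12\min_{e\le a,\ e\le b}\bigl(r(a)+r(b)-2r(e)\bigr).$$

Throughout, we let $A=\max\{8,2N\}$.

Unit costs over any alphabet arise from one wildcard $*$, with $\bullet<*<a$ and ranks $0,1,2$ for every $a\in\Sigma$. Here $N=3$ and $A=8$.

**Lemma 1:** Let $\gamma$ be a metric on a finite set $\Sigma\cup\{\bullet\}$. For some $\sigma>0$, the metric $\sigma\gamma$ is the restriction of the cost of a finite label system.

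*Proof.* Let $a\le b$ if $\gamma(\bullet,b)=\gamma(\bullet,a)+\gamma(a,b)$. By the triangle inequality, this is a partial order. Put $r(a)=2\gamma(\bullet,a)$.

For each incomparable pair $a,b$ such that $\gamma(\bullet,a)+\gamma(\bullet,b)-\gamma(a,b)$ is positive, add an element $m_{ab}$ with this rank. Place it above $\bullet$, and below every letter that is at least $a$ or at least $b$. The rank is then strictly increasing.

For $u,v\in\Sigma\cup\{\bullet\}$, the triangle inequality gives $r(u)+r(v)-2r(e)\ge2\gamma(u,v)$ for every common lower bound $e$. For instance, if $e=m_{ab}$, $a\le u$ and $b\le v$, the left side equals $2(\gamma(u,a)+\gamma(a,b)+\gamma(b,v))$. Equality is attained by one of $u,v,\bullet,m_{uv}$. Finally, scale all ranks so that comparable distinct labels differ in rank by at least $1$. □

From now on, forests have labels in $\Lambda\setminus\{\bullet\}$, and $d$ refers to $\gamma_\Lambda$. We let $r(x)$ be the sum of the ranks of the labels of $x$.

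**Definition 2:** An *embedding* $\phi$ of $z$ into $x$ is an increasing map on positions that sends the two parentheses of each vertex to the two parentheses of a vertex with a greater or equal label. If an embedding exists, $z$ is a *subforest* of $x$, and we write $z\preceq x$. For a gap $g$ of $x$, we let $\phi\langle g\rangle=|\{i:\phi(i)\le g\}|$.

Apart from the order on labels, this is ordered tree inclusion ([11]). A *step* lowers the label of one vertex, where lowering to $\bullet$ means deletion. If $w\preceq x$, then $w$ is reached from $x$ in at most $r(x)-r(w)$ steps. In particular, $|x|-|w|\le r(x)-r(w)$.

For a common subforest $z$ of $x$ and $y$, put $c_{x,y}(z)=r(x)+r(y)-2r(z)$. Then

$$2d(x,y)=\min_z c_{x,y}(z).\tag{2}$$

Indeed, embeddings of $z$ into $x$ and $y$ induce a mapping of cost at most $c_{x,y}(z)/2$. Conversely, given a mapping, label each matched pair with a minimizing $e$ from Definition 1, and delete the pairs labeled $\bullet$. It follows from (2) that $d(x,y)\ge1/2$ for $x\ne y$.

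### 3.2 Covering the Common Subforests

We say that a set $W$ *covers* $z$ if $z\preceq w$ for some $w\in W$. For strings, a length-independent bound on the number of longest common subsequences appears in [12]. Branching arguments related to the one below occur in parameterized algorithms for trees ([13]).

**Lemma 2:** For any $x$ and $y$, some set $W(x,y)$ of common subforests covers all common subforests and satisfies

$$f(x,y):=\sum_{w\in W(x,y)}A^{-c_{x,y}(w)}\le1.$$

If $x\neq y$, then $f(x,y)\le1/2$.

*Proof.* We use induction on $|x|+|y|$. If $x=y$, take $\{x\}$. If exactly one forest is empty, take the empty forest alone. Otherwise, write $x=a(F)G$ and $y=b(F')G'$, and let $z$ be a common subforest.

*Case 1: $a=b$ and $F=F'$.* Write $z=z_1z_2$, where $z_1$ is the longest initial sequence of trees with $z_1\preceq a(F)$. Any embedding into $x$ or $y$ sends at most these trees into $a(F)$. Hence $z_2\preceq G$ and $z_2\preceq G'$. The forests $a(F)w$ with $w\in W(G,G')$ form a cover, and $f(x,y)=f(G,G')\le1/2$.

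*Case 2: $a=b$ and $G=G'$.* The same argument from the right gives $z=z_1z_2$ with $z_2\preceq G$, $z_1\preceq a(F)$ and $z_1\preceq a(F')$. If $z_1=e(z')$ with $e\le a$, then $z'$ is a common subforest of $F$ and $F'$. If $z_1$ is not of this form, its embeddings avoid the roots, so $z_1$ itself is a common subforest of $F$ and $F'$. In both cases, the forests $a(w)G$ with $w\in W(F,F')$ cover $z$, and $f(x,y)=f(F,F')\le1/2$.

*Case 3: otherwise.* We include $W(FG,y)$ and $W(x,F'G')$. Each contributes at most $1/A$. If neither covers $z$, the embeddings of $z$ use the first roots of both $x$ and $y$. Thus $z=e(z_1)z_2$, where $e\le a,b$, and $z_1\preceq F,F'$, and $z_2\preceq G,G'$. We therefore also include forests $e(w_1)w_2$ with $w_1\in W(F,F')$ and $w_2\in W(G,G')$.

If $a=b$, the choice $e=a$ suffices. Since $F\ne F'$ and $G\ne G'$, we obtain $f(x,y)\le2/A+1/4\le1/2$.

If $a\ne b$, there are at most $N-2$ choices of $e$, and each contributes at most $1/A$. Hence $f(x,y)\le N/A\le1/2$. □

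Inserting markers gives a version of Lemma 2 for embeddings with prescribed displacements. Let $g_1<\dots<g_k$ be gaps of $x$, and let $h_1<\dots<h_k$ be gaps of $y$. We say that these gaps *pin* $z$ if there are embeddings $\phi$ of $z$ into $x$ and $\chi$ of $z$ into $y$ with $\phi\langle g_t\rangle=\chi\langle h_t\rangle$ for all $t$. With $g_0=h_0=0$, $g_{k+1}=2|x|$ and $h_{k+1}=2|y|$, put

$$V=\sum_{t=1}^{k+1}\bigl|(g_t-g_{t-1})-(h_t-h_{t-1})\bigr|.$$

**Lemma 3:** The pinned forests are covered by a set $U$ of common subforests such that $\sum_{u\in U}A^{-c_{x,y}(u)}\le1$ and $|x|+|y|-2|u|\ge V/2$ for all $u\in U$.

*Proof.* Add $k$ new labels of rank $1$, each comparable only with $\bullet$. This does not change $N$. Insert a leaf with the $t$-th new label at gap $g_t$ of $x$ and at gap $h_t$ of $y$, and call the results $x^+$ and $y^+$.

If $z$ is pinned, inserting these leaves in order at the gaps $\phi\langle g_t\rangle$ of $z$ gives a common subforest of $x^+$ and $y^+$. It lies below a member of $W(x^+,y^+)$ that contains all the markers. Let $U$ consist of such members with their markers deleted. The deletion preserves the value of $c$, so the first bound follows from Lemma 2.

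The markers divide the parentheses of $u\in U$ into $k+1$ segments. The length $n_t$ of the $t$-th segment is at most both $g_t-g_{t-1}$ and $h_t-h_{t-1}$. Hence

$$2|x|+2|y|-4|u|=\sum_t\bigl((g_t-g_{t-1})+(h_t-h_{t-1})-2n_t\bigr)\ge V.\qquad\square$$

### 3.3 Stability of the Number of Subforests

For $0<p<1$, we give $z\preceq x$ the *weight* $p^{r(x)-r(z)}$, and define

$$Z(x)=\sum_{z\preceq x}p^{r(x)-r(z)}.$$

Each subforest occurs once in this sum. It is essential that the bounds in the next lemma do not deteriorate as $p\to0$. The induction is in the style of counting proofs of the local lemma ([14]).

**Lemma 4:** Let $p\le1/(120A^2)$. If $w\preceq x$ and $j=r(x)-r(w)$, then $2^{-j}\le Z(w)/Z(x)\le2^j$.

*Proof.* For $z\preceq x$ and a gap $g$ of $x$, let $m_g(z)$ be the difference between the largest and the smallest value of $\phi\langle g\rangle$ over all embeddings $\phi$ of $z$. Define

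$$Q(x)=\max_g\sum_{z\preceq x}p^{r(x)-r(z)}\bigl(m_g(z)+1\bigr)^2.$$

First, we show that, if $x'$ arises from $x$ by one step, then

$$Z(x')\le\tfrac85Q(x)\quad\text{and}\quad Z(x)\le\tfrac85Q(x').\tag{3}$$

Let $v$ be the vertex affected by the step. Let $x^\circ$ be $x$ with a new marker label $\circ$ at $v$. Let $\mathcal P$ be the set of subforests of $x^\circ$ that contain $\circ$, and let $Y$ be their total weight. For $\zeta\in\mathcal P$, we obtain $\zeta[e]$ by replacing $\circ$ with $e$, or by deleting that vertex if $e=\bullet$. Both $x$ and $x'$ have the form $u=x^\circ[a]$.

Every subforest of $u$ equals $\zeta[e]$ for some $\zeta\in\mathcal P$ and $e\le a$. Its weight is $p^{r(a)-r(e)}$ times the weight of $\zeta$. Hence $Z(u)\le(1+Np)Y\le\frac85Y$.

Conversely, $\zeta\mapsto\zeta[a]$ is a weight-preserving map from $\mathcal P$ to the subforests of $u$. Let $g$ and $h$ be the gaps of $u$ just before $o(v)$ and just after $\bar o(v)$. If $a=\bullet$, take the gaps from which those parentheses were removed. An embedding of $\zeta$ into $x^\circ$ induces an embedding $\phi$ of $z=\zeta[a]$ into $u$, and $\zeta$ is determined by $z$, $\phi\langle g\rangle$ and $\phi\langle h\rangle$. Thus $z$ has at most $(m_g(z)+1)(m_h(z)+1)$ preimages. The Cauchy–Schwarz inequality gives $Y\le Q(u)$. Since $Y$ is the same for $u=x$ and $u=x'$, this proves (3).

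Secondly, we show by induction along $\preceq$ that

$$Q(x)\le\tfrac54Z(x).\tag{4}$$

Let $u$ be a proper subforest of $x$, and put $i=r(x)-r(u)$. Follow a sequence of steps from $x$ to $u$. Apply (3) to the first step, and (3) with the induction hypothesis to the others. This gives $Z(u)\le2^iQ(x)$. The subforests of $u$ therefore contribute at most $(2p)^iQ(x)$ to $Z(x)$.

Fix $g$, and suppose that $m_g(z)\ge m\ge1$. Choose embeddings with $\phi\langle g\rangle=l$ and $\chi\langle g\rangle\ge l+m$. Put $h=\chi(l)$, or $h=0$ if $l=0$. Then $\chi\langle h\rangle=l$, and $h=g-s$ for some $s\ge m$. Thus $z$ is pinned by the gaps $g$ and $g-s$ in two copies of $x$.

Apply Lemma 3 to these gaps. Since $V=2s$, every $u\in U$ has $i\ge\lceil s/2\rceil$, and $c_{x,x}(u)=2i$. The pinned forests therefore have total weight at most

$$Q(x)\sum_{u\in U}A^{-2i}(2A^2p)^i\le60^{-\lceil s/2\rceil}Q(x).$$

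Now use $(m_g(z)+1)^2=1+\sum_{m=1}^{m_g(z)}(2m+1)$ and $\sum_{m=1}^s(2m+1)=s^2+2s$. We obtain

$$Q(x)\le Z(x)+Q(x)\sum_{s\ge1}(s^2+2s)\,60^{-\lceil s/2\rceil}.$$

The series equals $\sum_{l\ge1}(8l^2+4l-1)60^{-l}=0.194\ldots<1/5$. This proves (4).

By (3) and (4), one step changes $Z$ by a factor of at most $2$ in either direction. □

## 4. Reduced Alignment Kernels

### 4.1 Definitions and Main Theorems

We order the embeddings of $z$ into $x$ lexicographically, as sequences of positions.

**Definition 3:** For $0<\eta\le\infty$, let $L_x=\lceil\eta\log_2(2|x|+2)\rceil$. A *competitor* of an embedding $\phi$ of $z$ into $x$ is an embedding $\phi'$ of $z$ into $x$ with $|\phi'(i)-\phi(i)|\le2L_x$ for all $i$. We call $\phi$ *reduced* if it has no smaller competitor, and let $\psi_x(z)$ be the number of reduced embeddings of $z$ into $x$.

The smallest embedding is always reduced. Hence $\psi_x(z)\ge1$ for $z\preceq x$, with equality when $\eta=\infty$.

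**Definition 4:** With $p=e^{-\lambda}$, the *reduced alignment kernel* is

$$K^\lambda_\eta(x,y)=\frac{S(x,y)}{\sqrt{S(x,x)S(y,y)}},\qquad S(x,y)=\sum_{z\preceq x,\ z\preceq y}\psi_x(z)\psi_y(z)\,p^{c_{x,y}(z)/2}.$$

The quantity $S(x,y)$ is the inner product of the finitely supported vectors $\Psi_x$ and $\Psi_y$, where $\Psi_x(z)=\psi_x(z)p^{(r(x)-r(z))/2}$. Therefore $K^\lambda_\eta$ is positive definite for all $\lambda$ and $\eta$.

**Theorem 1:** If $\lambda\ge\ln(120A^2)$, then, for all forests $x$ and $y$,

$$\bigl(e^{-\lambda}/2\bigr)^{d(x,y)}\le K^\lambda_\infty(x,y)\le\bigl(2A^2e^{-\lambda}\bigr)^{d(x,y)}.$$

**Theorem 2:** Let $0<\eta<\infty$, $B=2^{14/\eta}A$ and $C=\ln(2A^2B^2)$. If $\lambda\ge C$, then, for all forests $x$ and $y$,

$$\Bigl|-\frac1\lambda\ln K^\lambda_\eta(x,y)-d(x,y)\Bigr|\le\frac C\lambda\,d(x,y).\tag{5}$$

**Theorem 3:** For fixed $N$ and $\eta<\infty$, the value $K^\lambda_\eta(x,y)$ can be computed exactly with $O(n^{3+100\eta})$ arithmetic operations and one square root, where $n=\max\{|x|,|y|\}$. The label weights $p^{r(e)/2}$ are taken as given.

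Scaling the costs has the same effect as scaling $\lambda$. Lemma 1 and the choice $\eta=\delta/100$ therefore give our main result.

**Corollary 1:** For every metric cost function on a finite alphabet and every $\delta>0$, there is a constant $C$ such that, for each $\lambda\ge C$, some positive definite kernel satisfies (5) on all forests and is computable with $O(n^{3+\delta})$ arithmetic operations. For unit costs over any alphabet, $C$ depends only on $\delta$.

### 4.2 Proof of Theorem 1

Write $c=c_{x,y}$ and $d=d(x,y)$. Since $\eta=\infty$, we have $S(x,x)=Z(x)$. The subforests of a common subforest $w$ contribute exactly $p^{c(w)/2}Z(w)$ to $S(x,y)$. By Lemma 4,

$$2^{-c(w)/2}\le\frac{Z(w)}{\sqrt{Z(x)Z(y)}}\le2^{c(w)/2}.\tag{6}$$

Choosing $w$ with $c(w)=2d$ gives the lower bound. For the upper bound, Lemma 2 and (2) give

$$K^\lambda_\infty(x,y)\le\sum_{w\in W(x,y)}(2p)^{c(w)/2}=\sum_{w\in W(x,y)}A^{-c(w)}(2A^2p)^{c(w)/2}\le(2A^2p)^d.\qquad\square$$

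### 4.3 Proof of Theorem 2

The hypothesis implies $p\le1/(120A^2)$ and $2p\le B^{-2}$. We must bound the duplicates that survive the reduction. The bound has to hold among the subforests of an arbitrary $w\preceq x$, which may carry only a tiny part of $Z(x)$.

**Lemma 5:** Under the hypothesis of Theorem 2, if $w\preceq x$ and $j=r(x)-r(w)$, then

$$\sum_{z\preceq w}p^{r(w)-r(z)}\psi_x(z)^2\le2B^jZ(w).$$

*Proof.* Put $L=L_x$ and $M=2|x|+2$. For each $z\preceq w$, fix one embedding $\theta$ of $z$ into $w$.

Given an embedding $\phi$ of $z$ into $x$, put $D(0)=0$ and $D(i)=\phi(i)-\theta(i)$. Starting from $i_0=0$, let $i_t$ be the first index after $i_{t-1}$ such that $|D(i_t)-D(i_{t-1})|>L$, as long as one exists. The *code* of $\phi$ is the sequence of pairs $(\theta(i_t),\phi(i_t))$ for $t\ge1$. There are at most $M^{2k}$ possible codes of length at most $k$.

Two embeddings of $z$ with the same code have the same indices $i_t$ and the same values $D(i_t)$. They therefore differ by at most $2L$ at every index, and at most one of them is reduced. If $\kappa(z)$ is the greatest length of a code of an embedding of $z$, it follows that $\psi_x(z)\le M^{2\kappa(z)}$.

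Fix a code of length $k\ge1$, and read its pairs as gaps of $w$ and $x$. These gaps pin every $z$ that has an embedding with this code, and $V\ge kL$. Let $U$ be given by Lemma 3. For $u\in U$, write $c(u)=c_{w,x}(u)$. Then

$$c(u)\ge kL/2\quad\text{and}\quad r(w)-r(u)=(c(u)-j)/2\ge0.$$

By Lemma 4, the fraction of $Z(w)$ carried by the pinned forests is at most

$$\sum_{u\in U}(2p)^{(c(u)-j)/2}\le B^j\sum_{u\in U}B^{-c(u)}\le B^j(A/B)^{kL/2}\le B^jM^{-7k}.$$

Summing over codes, the forests with $\kappa(z)=k$ carry a fraction at most $B^jM^{-5k}$. This also holds trivially for $k=0$. The sum in the lemma is therefore at most

$$B^jZ(w)\sum_{k\ge0}M^{4k}M^{-5k}\le2B^jZ(w).\qquad\square$$

Lemma 5 with $w=x$ gives $Z(x)\le S(x,x)\le2Z(x)$. Since $\psi_x\ge1$ on the subforests of $x$, we obtain

$$K^\lambda_\eta(x,y)\ge\tfrac12K^\lambda_\infty(x,y)\ge\tfrac12(p/2)^d.$$

For the upper bound, we apply Lemma 2, then the Cauchy–Schwarz inequality with Lemma 5, and then (6):

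$$\begin{aligned}S(x,y)&\le\sum_{w\in W(x,y)}p^{c(w)/2}\sum_{z\preceq w}p^{r(w)-r(z)}\psi_x(z)\psi_y(z)\\&\le2\sum_{w\in W(x,y)}(Bp)^{c(w)/2}Z(w)\\&\le2\sqrt{Z(x)Z(y)}\,(2A^2Bp)^d.\end{aligned}$$

If $x\ne y$, then $2\le4^d$, and hence $(p/8)^d\le K^\lambda_\eta(x,y)\le(8A^2Bp)^d$. Both $8$ and $8A^2B$ are at most $e^C$, so (5) follows. If $x=y$, both sides of (5) vanish. □

### 4.4 Examples

*Unit costs.* Here $A=8$, $\ln(120A^2)<9$ and $\ln(2A^2)<5$. Theorem 1 then yields (1).

*One letter.* Take $\Lambda=\{\bullet,a\}$, $r(a)=2$ and $\eta=\infty$. For the strings of Sect. 1,

$$S(a^n,a^{n+k})=p^k(1+p^2+\dots+p^{2n}).$$

The binomial coefficients have disappeared, and the normalized value tends to $e^{-\lambda k}$ as $n\to\infty$.

### 4.5 Computational Complexity

We prove Theorem 3 by adding a small state to Klein's dynamic program ([15]).

**States.** An embedding *lies in* $(g,h]$ if all its values $i$ satisfy $g<i\le h$. The empty embedding satisfies this for all integers $g,h$. For a vertex $v$, let $I_v=(o(v),\bar o(v)-1]$. Put $\Delta=2L_x$.

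Suppose that $\phi$ lies in $I=(g,h]$. Its *state* relative to $I$ consists of three subsets $E^<,E^=,E^>$ of the integer box

$$[g-\Delta,g+\Delta]\times[h-\Delta,h+\Delta].$$

The pair $(g',h')$ belongs to $E^<$ if a competitor smaller than $\phi$ lies in $(g',h']$. The sets $E^=$ and $E^>$ are defined likewise. Relative to $(0,2|x|]$, an embedding is reduced exactly when $E^<$ is empty.

Each of the three sets is closed, within the box, under decreasing $g'$ and increasing $h'$. It is therefore described by a monotone lattice path of length $4\Delta+2$. Hence there are at most $2^{12\Delta+6}=O(n^{24\eta})$ states.

States can be updated in two ways.

1. The state relative to $(g+1,h]$ determines the state relative to $(g,h]$. The only new column of the box is $g'=g-\Delta$. It equals the column $g'=g+1-\Delta$, because all values of all competitors exceed $g+1-\Delta$.

2. Let $z=e(z_1)z_2$, and suppose that $\phi$ sends the first root to a vertex $v$ with $o(v)=g+1$. The restrictions $\phi_1$ and $\phi_2$ lie in $I_v$ and $(\bar o(v),h]$. Their states, together with $e$ and $v$, determine the state of $\phi$.

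To see the second rule, note that a competitor of $\phi$ lying in $(g',h']$ consists of three parts:

- a vertex $v'$ in $(g',h']$ with label at least $e$, whose parentheses are within $\Delta$ of those of $v$;
- a competitor of $\phi_1$ lying in $I_{v'}$;
- a competitor of $\phi_2$ lying in $(\bar o(v'),h']$.

Both of these intervals belong to the boxes of the known states. The first part that differs from the corresponding part of $\phi$ decides the lexicographic comparison.

The same two rules hold at the right end of an interval. There we write $z=z_2e(z_1)$ and compare the parts in the order $z_2$, root, $z_1$. Each update takes time polynomial in $\Delta$.

**Recurrence.** Let $I$ and $J$ be intervals of $x$ and $y$. Define a table $T(I,J)$ indexed by pairs of states. Each entry is the sum of $p^{-r(z)}$ over the triples $(z,\phi,\chi)$ in which $\phi$ and $\chi$ are embeddings of $z$ that lie in $I$ and $J$ and have those states. If $I$ or $J$ is empty, only the empty forest contributes.

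Otherwise, remove the first positions to obtain $I^-$ and $J^-$. Inclusion–exclusion gives

$$T(I,J)=T(I^-,J)+T(I,J^-)-T(I^-,J^-)+T_{\rm match},\tag{7}$$

where the states in the first three terms are updated by Rule 1.

The term $T_{\rm match}$ counts the triples that use both first positions. It vanishes unless these positions open vertices $v$ and $w$ that close within $I$ and $J$. In that case, let $I'$ and $J'$ be the parts of $I$ and $J$ after the closing parentheses. For each non-null common lower bound $e$ of the two labels, multiply $p^{-r(e)}$ by an entry of $T(I_v,I_w)$ and an entry of $T(I',J')$. Add the product to the entry specified by Rule 2.

Four states are enumerated, so (7) costs $n^{96\eta}(\log n)^{O(1)}$ operations. There is a symmetric recurrence at the right ends.

**Intervals.** We use all $O(n^2)$ intervals of $y$. Give $x$ a virtual root whose interval is $(0,2|x|]$. For each non-leaf $v$, choose a child $v^*$ with a largest subtree. Shrink $I_v$ one position at a time, first from the left until it begins at $o(v^*)$, and then from the right until it ends at $\bar o(v^*)$. Finally remove these two positions, reaching $I_{v^*}$.

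For each interval in this sequence, apply the recurrence at the end being removed. Every interval of $x$ that it requires is the same interval, a later one in the sequence, some $I_u$, or empty. The sequence for $v$ has length $O(1)$ plus twice the total size of the subtrees of the children other than $v^*$. Each vertex lies in $O(\log n)$ such subtrees, so we use $O(n\log n)$ intervals of $x$.

The total is $O(n^{3+100\eta})$ operations. To obtain $S(x,y)$, take the table of the two whole forests, sum the entries in which both sets $E^<$ are empty, and multiply by $p^{(r(x)+r(y))/2}$. □

The same states yield explicit features. The following two statements are proved in Appendix A.

**Theorem 4:** Let $\Lambda$ be finite and fix $\eta<\infty$. For every $n$, $\lambda>0$ and $0<\varepsilon<1$, there is a random map $\Phi$ from forests with at most $n$ vertices to $\mathbb R^{O(1/\varepsilon^2)}$ such that each pair $x,y$ satisfies

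$$|\langle\Phi(x),\Phi(y)\rangle-K^\lambda_\eta(x,y)|\le\varepsilon$$

with probability at least $0.9$. The number of arithmetic operations needed to compute $\Phi(x)$ is polynomial in $n$, $|\Lambda|$ and $1/\varepsilon$.

**Corollary 2:** For unit costs on a finite alphabet and an integer $k\ge1$, sketches of $2^{O(k^2)}$ bits, computed separately from $x$ and $y$ with shared randomness, decide whether $d(x,y)\le k$ with probability at least $2/3$. Their length depends neither on the size of the forests nor on the alphabet.

## 5. Limits of the Approximation

In this section, all costs are unit costs, and $K$ is an arbitrary positive definite kernel with positive values and $K(x,x)=1$. We identify each object with its unit feature vector.

### 5.1 The Order of the Error

The next theorem uses a complete bipartite configuration, as in [16].

**Theorem 5:** If $|-\ln K-\lambda d|\le\beta d$ on all binary strings, then

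$$e^{4\beta}\bigl(1+e^{-2(\lambda-\beta)}\bigr)\ge2.$$

In particular, the relative error $\beta/\lambda$ is at least $(\frac14\ln2-o(1))/\lambda$ as $\lambda\to\infty$.

*Proof.* Let $w=(01)^m$, $w'=(01)^{m+1}$ and $x_i=(01)^i0(01)^{m-i}$ for $1\le i\le m$. Every $x_i$ is at distance $1$ from both $w$ and $w'$. All other pairs of distinct strings in this set are at distance $2$.

Put $q=e^{-(\lambda-\beta)}$, and let $\mu$ be the mean of the vectors $x_i$. Then

$$4e^{-2(\lambda+\beta)}\le\langle\mu,w+w'\rangle^2\le\|\mu\|^2\|w+w'\|^2\le(q^2+1/m)(2+2q^2).$$

Letting $m\to\infty$ proves the claim. □

### 5.2 Other Edit Distances

As in [5], the *less-constrained distance* is the tree alignment distance of [17]. It allows only mappings induced by a common supertree: both trees arise from one unlabeled tree by deletions, and the shared vertices are matched.

For the *generic graph edit distance*, a mapping is a one-to-one partial map on vertices and edges that maps the ends of each mapped edge accordingly. Its cost is the number of unmatched or relabeled vertices and edges.

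**Theorem 6:** Fix $\alpha\ge1$. Suppose that $d\le-\lambda^{-1}\ln K\le\alpha d$ on all objects with at most $n$ vertices.

1. For the less-constrained distance over an unbounded alphabet, $\lambda=\Omega(\log\log n)$.
2. For the generic graph edit distance with two vertex labels and four edge labels, $\lambda=\Omega(\log n)$.

The implied constants depend only on $\alpha$.

The proof is in Appendix B. Graph mappings satisfy the transitivity condition of [5]. Thus transitivity, which gives positive definiteness there, does not suffice for a size-independent approximation.

## 6. Conclusions

For any fixed relative error, a single positive definite kernel represents Tai distance, on a logarithmic scale, on ordered trees of all sizes. This holds for every metric cost function on a finite alphabet, and the kernel can be evaluated in almost cubic time. The dependence on size in the original alignment kernel comes from counting the same common subforest many times.

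Our results are theoretical. They require $\lambda$ to exceed a constant, the constants of the polynomial-time version are large, and we have not tested the kernels on data. We leave open whether similar kernels exist for Lu distance, the constrained distance and unordered trees.

## Appendix A: Random Features

*Proof of Theorem 4.* We adapt recursive tensor sketching ([18]) to forests of varying shape. Encode a forest $z$ by the word $\pi(z)$ of length $2|z|+1$, where $\pi(\emptyset)=\bullet$ and $\pi(e(z_1)z_2)=e\,\pi(z_1)\pi(z_2)$.

For an integer $D_0$, put

$$D=(2n+1)D_0,\qquad E=\mathbb R\oplus\bigoplus_{e\ne\bullet}(\mathbb R^D\otimes\mathbb R^D).$$

Let $R_1,\dots,R_{2n+1}:E\to\mathbb R^D$ have independent uniform entries $\pm D^{-1/2}$. Define

$$f_t(\emptyset)=R_t(1),\qquad f_t(e(z_1)z_2)=R_t\bigl(f_{t+1}(z_1)\otimes f_{t+2|z_1|+2}(z_2)\bigr),$$

where the tensor is placed in the summand of $e$. Extend $f_1$ linearly to the space whose orthonormal basis consists of the forests with at most $n$ vertices. With a further independent matrix $R_0:\mathbb R^D\to\mathbb R^{D_0}$ of entries $\pm D_0^{-1/2}$, put

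$$\Phi(x)=R_0f_1(\Psi_x/\|\Psi_x\|).$$

We factor $f_1$ into independent stages. Truncate every word $\pi(z)$ to at most $t$ letters. For each resulting word $\omega$, let $h(\omega)$ be the number of subterms still needed to complete it, and put $H_t=\bigoplus_\omega(\mathbb R^D)^{\otimes h(\omega)}$. Then $H_{2n+1}$ is the original space, and $H_0=\mathbb R^D$.

If $\omega$ is incomplete and has length $t-1$, the summands of its one-letter extensions form a subspace of $E\otimes(\mathbb R^D)^{\otimes(h(\omega)-1)}$. Map $H_t$ to $H_{t-1}$ by applying $R_t\otimes\mathrm{id}$ on these subspaces, and the identity on complete words shorter than $t$. The composition of these maps is $f_1$.

For a vector $s$ of independent signs and a positive semidefinite matrix $P$, the variable $s^{\mathsf T}Ps$ has mean $\operatorname{tr}P$ and variance at most $2(\operatorname{tr}P)^2$. Hence each stage preserves the expected squared norm, and it multiplies the expected fourth power of the norm by at most $1+2/D$. For $R_0$, the factor is $1+2/D_0$. Thus $\|R_0f_1(u)\|^2$ has mean $\|u\|^2$ and variance at most $(e^{4/D_0}-1)\|u\|^4$. Applying Chebyshev's inequality to the sum and the difference of the two normalized feature vectors shows that $D_0=O(1/\varepsilon^2)$ suffices.

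To compute $f_1(\Psi_x)$, store the sum of $p^{-r(z)/2}f_t(z)$ over embedded forests $(z,\phi)$, separately for each interval, state, value of $t$ and value of $|z|$. An embedding either avoids or uses the first position of its interval. Rule 1 of Sect. 4.5 handles the former case. Rule 2 and the bilinearity of the recursion for $f_t$ handle the latter. The number of entries is polynomial. □

*Proof of Corollary 2.* Take $\eta=1$, $\lambda=(2k+1)C+1$ and $\rho=e^{-(\lambda+C)k}$. By Theorem 2, the kernel is at least $\rho$ if $d\le k$, and at most $\rho/e$ if $d\ge k+1$.

Apply Theorem 4 with $\varepsilon=\rho/10$ to the pairs $(x,y)$, $(x,x)$ and $(y,y)$. With probability at least $0.7$, all three estimates hold, and both feature vectors then have norm at most $2$. Clip their coordinates to $[-2,2]$ and round them to multiples of $\varepsilon/(5\sqrt{D_0})$. This changes the inner product by at most $\varepsilon$, so the two cases remain separated. Each rounded vector takes $2^{O(k^2)}$ bits. □

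## Appendix B: Proof of Theorem 6

We may assume that $\lambda\ge1$. If $\lambda<1$, the entrywise power $K^{\lceil1/\lambda\rceil}$ is positive definite and satisfies the hypothesis with a parameter in $[1,2]$. The bounds below exclude this for large $n$.

**The less-constrained distance.** Start with a root whose children form $m+1$ blocks of $m$ leaves each. For $1\le i,j\le m$, obtain $x_i$ by grouping blocks $1,\dots,i$ under a new vertex $u$. Obtain $y_j$ by grouping blocks $j+1,\dots,m+1$ under a new vertex $u'$. Distinct vertices receive distinct labels. If $i\le j$, then $d(x_i,y_j)\le2$.

Suppose that $i>j$ and that a mapping has cost less than $m$. Each of the blocks $1$, $i$ and $m+1$ then has a leaf matched with itself. In a common supertree, $u$ is above the first two of these leaves but not the third, while $u'$ is above the last two but not the first. This is impossible, since the ancestors of the second leaf form a chain. Hence $d(x_i,y_j)\ge m$.

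By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has operator norm at most $\pi$. Since all feature vectors have norm $1$,

$$\pi m\ge\sum_{i\ne j}\frac{K(x_i,y_j)}{j-i}\ge\bigl(e^{-2\alpha\lambda}-e^{-m}\bigr)\sum_{t=1}^{m-1}\frac{m-t}t.$$

The last sum is at least $m(\ln m-1)$. Thus $e^{-2\alpha\lambda}=O(1/\log m)$. Taking $m=\Theta(\sqrt n)$ proves the first assertion.

**Graph edit distance.** We realize a quotient of a Hamming space by a linear code as a set of graphs. The Fourier argument follows [19], and the use of switches that graph isomorphisms can move is in the spirit of [20].

Put $j=\lceil2\alpha\rceil$ and $s=2j+1$. For a prime $m\ge s$, let $\Gamma=\mathbb F_m^s$, and let $\ell_a=(1,a,\dots,a^{s-1})$ for $0\le a<m$. The map $\sigma(\beta)=\sum_a\beta_a\ell_a$ from $\mathbb F_m^m$ to $\Gamma$ is surjective. Let $\|\tau\|$ be the least number of nonzero entries in a preimage of $\tau$. Then $\|\tau\|\le s$, and at most $m^{2j}=|\Gamma|/m$ elements satisfy $\|\tau\|\le j$.

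For $\beta\in\mathbb F_m^m$, define a graph $G_\beta$ as follows.

- There is a vertex $(a,\tau)$ for $0\le a\le m$ and $\tau\in\Gamma$. There is a vertex $[a,b]$ for $a<m$ and $b\in\mathbb F_m$.
- For $a<m$, a vertex $(a,\tau,b)$ is joined to $(a,\tau)$, to $(a+1,\tau+b\ell_a)$ and to $[a,b]$. These edges are labeled *in*, *out* and *switch*, respectively.
- Each of $(0,\tau)$ and $(m,\tau)$ carries a pendant path of $\lceil s\log_2m\rceil$ edges labeled *name*. The labels of its new vertices spell $\tau$ in binary.
- The vertices $[a,\beta_a]$ have label $1$. All remaining vertices have label $0$.

The graph has $O(m^{s+2})$ vertices.

Suppose that $\sigma(\beta)=\sigma(\beta')$. In layer $a$, add $\beta'_a-\beta_a$ to $b$, and add $\sum_{t<a}(\beta'_t-\beta_t)\ell_t$ to $\tau$. This fixes the named vertices and gives an isomorphism from $G_\beta$ to $G_{\beta'}$. We may therefore write $G(\tau)$ for the graph with $\sigma(\beta)=\tau$. Changing one entry of $\beta$ costs at most $2$, so $d(G(\tau),G(\tau+b\ell_a))\le2$.

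We claim that $d(G_\beta,G_{\beta'})\ge\|\sigma(\beta)-\sigma(\beta')\|$. It suffices to consider a mapping of cost $k<s$.

From each $(0,\tau)$, follow the path that chooses $b=\beta_a$ in layer $a$. Include its two name paths and its switch edges, but not the vertices $[a,b]$. These $m^s$ sets of vertices and edges are pairwise disjoint, so one of them is mapped with all its labels preserved.

The edge labels force its image to run from layer $0$ to layer $m$, choosing some $b_a$ in layer $a$. The names force the same endpoints, so $\sigma(b)=\sigma(\beta)$. The switch edges force $[a,\beta_a]$ to be mapped to $[a,b_a]$, which is a relabeling whenever $b_a\ne\beta'_a$. Hence $b-\beta'$ has at most $k$ nonzero entries. This proves the claim.

Let $f(\tau)$ be the average of $K(G(\tau'),G(\tau'+\tau))$ over $\tau'\in\Gamma$. This is a positive definite function with $f(0)=1$, so its Fourier coefficients are nonnegative and sum to $1$. The trivial coefficient is the mean of $f$. By the claim, it is at most $1/m+e^{-\lambda(j+1)}$.

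For $\xi\ne0$, the average of the corresponding character over the points $b\ell_a$ equals the fraction of $a$ with $\xi\cdot\ell_a=0$. A nonzero polynomial of degree less than $s$ has at most $s-1$ roots, so this fraction is at most $(s-1)/m$. Consequently,

$$e^{-2\alpha\lambda}\le\frac1{m^2}\sum_{a,b}f(b\ell_a)\le\frac sm+e^{-\lambda(j+1)}\le\frac sm+e^{-1}e^{-2\alpha\lambda}.$$

Thus $e^{-2\alpha\lambda}\le2s/m$. Choosing a prime $m=\Theta(n^{1/(s+2)})$ proves the second assertion. □
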